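# The Minimax Regret of Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in episodic tabular Markov decision processes (MDPs) under the replicability requirement of Impagliazzo et al. (2022) and Esfandiari et al. (2023). Two runs that share a random seed but observe independent trajectories must play the same sequence of policies with probability at least $1-\rho$. We design Refine-then-Commit (RTC), a $\rho$-replicable algorithm whose regret over $K$ episodes is $\tilde O(H^2SA^{3/4}\sqrt K/\rho)$ plus a term polylogarithmic in $K$. Here $S$ is the number of states, $A$ the number of actions and $H$ the horizon. We also prove that every $\rho$-replicable algorithm has worst-case regret $\Omega(H^2SA^{3/4}\sqrt K/\rho)$. Together, these results determine the minimax regret in all five parameters, up to logarithmic factors, once $K\ge \mathrm{poly}(S,A,H)/\rho^2$. Replicating the whole learning process thus multiplies the optimal regret by $\sqrt{SH}\,A^{1/4}/\rho$.

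**Table 1.** Guarantees for tabular reinforcement learning without a generative model. Only leading terms are shown, and PAC bounds are for an $\epsilon$-optimal policy.

| Reference | What is replicated | Guarantee |
|---|---|---|
| Azar et al. (2017); Domingues et al. (2021) | nothing | regret $\tilde\Theta(\sqrt{H^3SAK})$ |
| Eaton et al. (2023) | final policy, exploration statistics | PAC, scaling as $S^7A^7$ |
| Hopkins et al. (2025) | final policy | PAC, $\tilde O(S^2A\,\mathrm{poly}(H)/(\rho\epsilon)^2)$ |
| Zhang et al. (2025) | all policies, up to a list of $O(S^3AH^3)$ sequences | PAC, polynomial |
| **RTC (Theorem 2)** | all policies | regret $\tilde O(H^2SA^{3/4}\sqrt K/\rho)$ |
| **Lower bound (Theorem 3)** | all policies | regret $\Omega(H^2SA^{3/4}\sqrt K/\rho)$ |

## 1 Introduction

An experiment is convincing only if it can be repeated. For an agent that learns by acting, the experiment is the sequence of policies it deploys, and standard reinforcement learning (RL) algorithms change this sequence in response to small fluctuations in the data. Impagliazzo et al. (2022) formalized replicability for batch learning. Esfandiari et al. (2023) extended it to bandits, where the entire sequence of arms must repeat and performance is measured by regret. That setting was studied further by Komiyama et al. (2024) and Deb & Banerjee (2026). In MDPs, work has concentrated on the number of samples needed to return one replicable policy (Eaton et al., 2023; Karbasi et al., 2023; Hopkins et al., 2025). The optimal regret of a learner whose every policy is replicable has remained open.

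We settle this question through the following contributions.

- We show that replicable exploration can be steered by a *certificate*, a nonnegative cost function that bounds the suboptimality of every policy and is small for an optimal one (Section 2.1). A certificate has $SAH$ entries. Apart from it, the two runs need to agree only on a coarse model of the transitions.
- We give a replicable procedure that turns a certificate into a better certificate, or into a near-optimal policy (Section 3). Replicability inflates the statistical error by $\sqrt{SAH}/\rho$ in the first case, but only by $\sqrt{SH}/\rho$ in the second.
- RTC balances the two and pays their geometric mean, $\sqrt{SH}\,A^{1/4}/\rho$ (Section 4.1).
- We prove a matching lower bound with no logarithmic loss (Section 4.2). It rests on a dimension-free limit on how quickly a replicable learner's decisions to abandon actions can change with the values of those actions.

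Our results are statistical: RTC is not computationally efficient.

**Related Work.** Eaton et al. (2023) replicate the internal statistics of an R-max explorer. Hopkins et al. (2025) obtain far better PAC bounds by letting the exploration differ between runs. Zhang et al. (2025) confine the sequence of policies to a polynomial list without a shared seed. These works do not determine the regret. The closest lower bounds are those for replicable estimation (Bun et al., 2023; Hopkins et al., 2024; 2025) and for replicable bandits (Deb & Banerjee, 2026). Like ours, they use replicability across a continuum of instances. Our contribution concerns MDPs, and we make no priority claim for the single-state case.

We use several known tools. Adding noise and then applying correlated sampling is a standard route to replicability (Bun et al., 2023; Kalavasis et al., 2023; Karbasi et al., 2023). Learning a coarse model layer by layer and computing an experimental design in it comes from batched RL (Qiao et al., 2022; Zhang et al., 2022). Layered discovery followed by policy learning on the frozen discovered set, with fresh samples, is used in autonomous exploration by Chen et al. (2023). The fact that pessimism needs coverage of only one policy is from offline RL (Jin et al., 2021; Xie et al., 2021).

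## 2 Preliminaries

We consider an episodic MDP with disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ of $S$ states each, an action set $\mathcal A$ of size $A$, and a fixed initial state $s_1$. This is the usual time-inhomogeneous model, with the step included in the state. Let $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $\mathcal X=\bigcup_{h\le H}\mathcal X_h$. Playing $x\in\mathcal X_h$ produces an *outcome* $(R,s')\in[0,1]\times\mathcal S_{h+1}$, drawn from an unknown law with mean reward $r(x)$ and next-state distribution $P_x$. We call $(x,s')$ an *edge*.

A policy $\pi$ assigns a distribution over actions to each state. We write $d^\pi(x)$ for its probability of visiting $x$ and $J(\pi)=\langle d^\pi,r\rangle$ for its value. We fix an optimal policy $\pi^\star$ and set $d^\star=d^{\pi^\star}$ and $\mathrm{gap}(\pi)=J(\pi^\star)-J(\pi)$. A learner chooses $\pi_k$ as a function of a random seed and the first $k-1$ trajectories. Its regret is $\mathrm{Reg}_K=\sum_{k\le K}\mathrm{gap}(\pi_k)$.

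**Definition 1 (Replicability).** A learner is $\rho$-replicable if, in every MDP, two runs with the same seed and otherwise independent randomness produce the same sequence $(\pi_1,\dots,\pi_K)$ with probability at least $1-\rho$.

Allowing randomized policies is only a convenience. Using fresh seed randomness to draw one action per state before each episode makes every policy deterministic, and it preserves both replicability and expected regret.

Our algorithms access their data through the following standard coupling.

**Lemma 1 (Correlated sampling; see Angel & Spinka, 2019).** Fix a $\sigma$-finite measure on a standard Borel space. There are a random seed $\omega$ and a map $\mathrm{CS}$ such that, for all laws $\mu,\mu'$ with densities, $\mathrm{CS}(\mu,\omega)\sim\mu$ and
$$\mathbb P\big(\mathrm{CS}(\mu,\omega)\ne \mathrm{CS}(\mu',\omega)\big)\le2\,\mathrm{TV}(\mu,\mu').$$

To *release* a sample from a data-dependent law $\mu$ means to compute $\mathrm{CS}(\mu,\omega)$ with a fresh block of the seed. A release is *$\beta$-stable* if $\mathbb E\,\mathrm{TV}(\mu,\mu^\circ)\le\beta$ for some law $\mu^\circ$ determined by the MDP, the inputs and the earlier releases. The expectation is over the fresh data collected for this release. By the triangle inequality, two runs that have agreed so far disagree on a $\beta$-stable release with probability at most $4\beta$.

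**Other notation.** Let $N=SH$ and $D=SAH$. We write $P_xV$ and $\mathbb V_x(V)$ for the mean and variance of $V(s')$ under $P_x$. The symbol $\lesssim$ hides absolute constants. Ties are broken lexicographically.

### 2.1 Certificates of Near-Optimality

A *cost* is a function $c:\mathcal X\to[0,H]$ with $\min_a c(s,a)=0$ at every state.

**Definition 2 (Certificate).** A cost $c$ is an $\epsilon$-certificate if $\langle d^\star,c\rangle\le\epsilon$ and $\mathrm{gap}(\pi)\le\epsilon+\langle d^\pi,c\rangle$ for every $\pi$.

The zero cost is an $H$-certificate. Since costs are nonnegative, knowing $d^\pi$ up to a constant factor is enough to evaluate them up to a constant factor. The next lemma shows that every pessimistic action-value function gives a certificate.

**Lemma 2.** Let $Q:\mathcal X\to[0,H]$ and $V(s)=\max_aQ(s,a)$, with $V=0$ on $\mathcal S_{H+1}$. For $x=(s,a)$, define
$$c(x)=V(s)-Q(x),\qquad b(x)=r(x)+P_xV-Q(x),$$
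and let $B=\langle d^\star,b\rangle$. If $b\ge0$, then

1. $c$ is a $B$-certificate;
2. $\sum_xd^\star(x)\mathbb V_x(V)\le2H(H+B)$.

*Proof.* Telescoping along a trajectory gives $J(\pi)-V(s_1)=\langle d^\pi,b-c\rangle$ for every $\pi$. A greedy policy has zero cost, so $J(\pi^\star)\ge V(s_1)$. Hence $\langle d^\star,c\rangle\le B$. Subtracting the identities for $\pi^\star$ and $\pi$ gives
$$\mathrm{gap}(\pi)=B-\langle d^\star,c\rangle-\langle d^\pi,b\rangle+\langle d^\pi,c\rangle\le B+\langle d^\pi,c\rangle .$$
This proves the first point.

For the second, we have $\sum_xd^\star(x)P_x(V^2)\le\sum_{s,a}d^\star(s,a)V(s)^2$ and $V(s)-P_xV\le r(x)+c(x)$. Therefore
$$\sum_xd^\star(x)\mathbb V_x(V)\le\sum_{x=(s,a)}d^\star(x)\big(V(s)^2-(P_xV)^2\big)\le2H\langle d^\star,r+c\rangle\le2H(H+B).\qquad\blacksquare$$

## 3 Replicable Exploration through Certificate Refinement

A *phase* takes a cost $c$, accuracies $0<\epsilon'\le\epsilon\le H$, and a mode, either Refine or Commit. It runs Discover (Algorithm 1) and then Certify (Algorithm 2). Both use a stability parameter $\alpha\in(0,1]$ and a confidence parameter $\iota\ge1$.

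Discover builds a substochastic model $\hat P$ one layer at a time, exploring only with policies that are cheap in the part already built. We write $\hat d^\pi$ for the visiting probabilities in this model. They equal $d^\pi$ on the first layer, and
$$\hat d^\pi(s',a)=\pi(a\mid s')\sum_{x\in\mathcal X_h}\hat d^\pi(x)\hat P_x(s')\qquad\text{for }s'\in\mathcal S_{h+1}.$$
In particular, $\hat d^\pi$ on layer $h$ depends on $\hat P$ only through earlier layers.

> **Algorithm 1: Discover**
>
> Set $\eta=\frac{\epsilon'}{16DH^2}$, $\ \zeta=\frac{\sqrt{\eta/S}}{16H}$, $\ \sigma=\frac{\zeta}{3\sqrt\iota}$ and $m=\big\lceil \frac{S^2AH^2}{\alpha^2\sigma^2}\big\rceil$. For $h=1,\dots,H$:
>
> 1. Let $\Pi_h$ be the set of policies that satisfy $\sum_{i\le h}\sum_{x\in\mathcal X_i}\hat d^\pi(x)c(x)\le\epsilon$ and use only zero-cost actions after layer $h$.
> 2. For each $x\in\mathcal X_h$, let $\pi_x$ attain $w(x)=\max_{\pi\in\Pi_h}\hat d^\pi(x)$, and play it for $m$ episodes. Let $\bar u(x)$ and $\bar u(x,s')$ be the fractions of these episodes that visit $x$ and that cross $(x,s')$.
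> 3. Release $y\sim\mathcal N(\sqrt{\bar u},\sigma^2I)$, with one coordinate for each pair and each edge of layer $h$.
> 4. Set $\hat P_x(s')=\Big(\frac{(y(x,s')-\zeta)_+}{y(x)+\zeta}\Big)^2$. If $y(x)+\zeta\le0$ or the row sums to more than one, set $\hat P_x=0$.
>
> Return $\hat P$, $w$ and $\Pi=\Pi_H$.

Certify plays a single policy that covers all of $\Pi$. It then performs pessimistic value iteration with Gumbel noise, scaled by a variance proxy computed from $\hat P$. A standard Gumbel variable has distribution function $\exp(-e^{-t})$.

> **Algorithm 2: Certify**
>
> Set $G=D$ in mode Refine and $G=N$ in mode Commit. Set $\kappa=\sqrt G/\alpha$ and $n=\big\lceil 2^{16}\iota^2\kappa^2DH^2/\epsilon'^2+160\,\iota DH^3/\epsilon'\big\rceil$.
>
> 1. Choose $\pi\in\Pi$ maximizing $\sum_{x:\,w(x)>0}\log\hat d^\pi(x)$. Let $q=\hat d^\pi$, and play $\pi$ for $n$ episodes.
> 2. Let $n(x)=\lfloor nq(x)/2\rfloor$ and $\mathcal W=\{x:n(x)\ge4\iota H^2\}$. For $x\in\mathcal W$, keep the first $n(x)$ outcomes $(R_i,s'_i)$ of $x$, padding with a fixed outcome if there are too few.
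> 3. Divide $\mathcal W$ into at most $G$ *groups*. In mode Refine each pair is a group. In mode Commit the pairs that share a state form a group.
> 4. Consider the following recursion, with $V=0$ on $\mathcal S_{H+1}$ and independent standard Gumbel variables $\xi(x)$. For $h=H,\dots,1$ and $x\in\mathcal W\cap\mathcal X_h$, let
> $$v(x)=1+4\min_{t\in[0,H]}\sum_{s'}\hat P_x(s')(V(s')-t)^2+\frac{2H^2\eta}{w(x)},\qquad\tau(x)=\kappa\sqrt{\frac{v(x)}{n(x)}},$$
> $$Y(x)=\frac1{n(x)}\sum_{i\le n(x)}\big(R_i+V(s_i')\big)+\tau(x)\big(\xi(x)-2\iota\big).$$
> Let $Q(x)$ be $Y(x)$ clipped to $[0,H-h+1]$. Let $Q=0$ outside $\mathcal W$, and $V(s)=\max_aQ(s,a)$.
> 5. The *summary* of the recursion lists, for each group, the maximum of $Y$ and the pair attaining it. Release one sample from the law of the summary given the data.
> 6. In mode Refine, return the cost $c'(s,a)=V(s)-Q(s,a)$. In mode Commit, return the policy that plays the listed action at each state, or the first action if the state has no group.

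In both modes the summary determines $V$ and the returned object. The proof of the following guarantee is in Appendix C.

**Theorem 1.** Let $\delta=17DSe^{-\iota}$. A phase lasts
$$O\left(\frac{\iota^2GDH^2}{\alpha^2\epsilon'^2}+\frac{\iota S^5A^3H^8}{\alpha^2\epsilon'}\right)$$
episodes and has the following properties.

1. Suppose $c$ is an $\epsilon$-certificate. With probability at least $1-\delta$, every policy played has gap at most $4\epsilon$, and the output is an $\epsilon'$-certificate (Refine) or a policy with gap at most $\epsilon'$ (Commit).
2. Two runs with the same inputs and seed play the same policies and return the same output with probability at least $1-8\alpha-2\delta$.

### 3.1 Proof Sketch

Discover releases about $S^2AH$ numbers. This is affordable because it needs only relative accuracy, and only on edges that carry probability at least $\eta/S$. Its length therefore grows as $1/\epsilon'$ and not as $1/\epsilon'^2$. Policies in $\Pi$ rarely cross the remaining edges, so their true cost is $O(\epsilon)$ (Lemma 4).

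The design covers $\pi^\star$ because $\pi^\star\in\Pi$. Together with Lemma 2, this bounds the error of the recursion by about $\kappa H\sqrt{D/n}$, which is $\kappa$ times the non-replicable rate (Lemma 7).

For stability, we compare the recursion with one that uses exact expectations. Each group contributes $O(1/\kappa^2)$ to the expected KL divergence, whatever its size and however much the noise scales differ within it (Lemmas 8 and 9). The summary is released in a single step, so the divergences add across layers before Pinsker's inequality is applied. This is why $\kappa=\sqrt G/\alpha$ suffices.

## 4 Minimax Optimality

We first assemble phases into an algorithm and then show that its leading term cannot be improved.

### 4.1 Optimal Regret through Refinement and Commitment

Refining a certificate down to accuracy $\epsilon$ incurs regret of order $D^2H^2/(\rho^2\epsilon)$. For the same regret, one Commit phase turns that certificate into a policy with gap $\epsilon/\sqrt A$. RTC chooses $\epsilon$ to balance this regret against $K\epsilon/\sqrt A$.

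> **Algorithm 3: Refine-then-Commit (RTC)**
>
> Set $L=1+\lceil\log_2K\rceil$, $\ \alpha=\frac{\rho}{16L}$, $\ \iota=\ln\frac{68DSLK}{\rho}$ and $\epsilon_j=2^{-j}H$. Let $j^\star\ge0$ be the least index with $\epsilon_{j^\star}\le\bar\epsilon:=\frac{\iota DHA^{1/4}}{\alpha\sqrt K}$. Stop as soon as $K$ episodes have been played.
>
> 1. Set $c_0=0$. For $j=1,\dots,j^\star$, obtain $c_j$ from a Refine phase with inputs $(c_{j-1},\epsilon_{j-1},\epsilon_j)$.
> 2. Obtain $\hat\pi$ from a Commit phase with inputs $(c_{j^\star},\epsilon_{j^\star},\epsilon_{j^\star}/\sqrt A)$.
> 3. Play $\hat\pi$ in all remaining episodes.

**Theorem 2.** For all $S,A,H,K\ge1$ and $\rho\in(0,1)$, RTC is $\rho$-replicable, and in every MDP
$$\mathbb E\,\mathrm{Reg}_K\lesssim\frac{\iota^2H^2SA^{3/4}\sqrt K}{\rho}+\frac{\iota^4S^5A^{7/2}H^8}{\rho^2}.$$

The proof is in Appendix C.

### 4.2 A Matching Lower Bound

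The exponent $3/4$ might look like an artifact of committing. The next result, proved in Appendix D, shows that it is intrinsic.

**Theorem 3.** Let $S\ge4$, $A\ge2$, $H\ge3$, $\rho\in(0,1/32]$ and $K\ge S^2H^2A^{5/2}/\rho^2$. For every $\rho$-replicable learner there is an MDP, with known deterministic rewards, in which
$$\mathbb E\,\mathrm{Reg}_K\ge10^{-7}\,\frac{H^2SA^{3/4}\sqrt K}{\rho}.$$

The hard instances have two scales. At each state, most actions are worse than a reference action by about $\sqrt A\,\Delta$, while a rare action is better by about $\Delta$. A good learner must abandon the former and keep the latter. We show that a replicable learner cannot change its probability of abandoning an action quickly enough to do both.

**Corollary 4.** For $S,A,H,\rho$ as in Theorem 3 and $K\ge S^8A^{11/2}H^{12}/\rho^2$, the minimax expected regret of $\rho$-replicable learners is $\tilde\Theta(H^2SA^{3/4}\sqrt K/\rho)$.

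Indeed, for such $K$ the second term of Theorem 2 is at most $\iota^2$ times the first.

**Comparisons.** The Commit mode is closest to the backward induction of Hopkins et al. (2025), who apply the exponential mechanism and correlated sampling one layer at a time. We couple all layers at once and adapt the noise to the variance, which gives the optimal dependence on $H$. Our data collection is also replicable and has low regret. Compared with batched policy elimination (Qiao et al., 2022; Zhang et al., 2022), the difficulty is that an accurate model has too many parameters to be replicated at the optimal rate. Certificates reduce the accurately released information to one number per state-action pair.

## 5 Conclusion

We determined the minimax regret of replicable RL in tabular MDPs, up to logarithmic factors and after a polynomial burn-in. Three questions remain: 1) the regret before this burn-in, whose dependence on $S$, $A$ and $H$ we have not optimized; 2) whether the optimal rate can be attained in polynomial time; 3) the optimal gap-dependent regret.

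## A Analysis of Discover

**Notation.** Let $u(x)=d^{\pi_x}(x)$ and $u(x,s')=u(x)P_x(s')$. Let $\mathcal E$ be the event that $|y-\sqrt u|\le\zeta$ in every coordinate of every layer. This event is determined by the MDP, the inputs and the released values.

**Lemma 3.** We have $\mathbb P(\mathcal E)\ge1-8DSe^{-\iota}$, and each release of Discover is $(\alpha/H)$-stable.

*Proof.* Condition on the earlier layers. Each coordinate of $\bar u$ is then a mean of $m$ independent Bernoulli variables with mean $u$. Chernoff's bound and the inequality $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ give
$$|\sqrt{\bar u}-\sqrt u|\le\sqrt{\iota/m}\le\sigma\sqrt\iota$$
except with probability $2e^{-\iota}$. The Gaussian noise is at most $\sigma\sqrt{2\iota}$ in absolute value except with probability $2e^{-\iota}$. These two errors sum to at most $\zeta$. A union bound over the $D(S+1)\le2DS$ coordinates proves the first claim.

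For the second claim, take $\mu^\circ=\mathcal N(\sqrt u,\sigma^2I)$. A coordinate with $u=0$ has $\bar u=0$. Every other coordinate satisfies $\mathbb E(\sqrt{\bar u}-\sqrt u)^2\le\mathbb E(\bar u-u)^2/u\le1/m$. A layer has at most $2S^2A$ coordinates, so Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(\mu,\mu^\circ)\le\frac{\mathbb E\|\sqrt{\bar u}-\sqrt u\|_2}{2\sigma}\le\frac{\sqrt{2S^2A/m}}{2\sigma}\le\frac\alpha H.\qquad\blacksquare$$

**Lemma 4.** On $\mathcal E$, the following hold.

(a) $\hat P\le P$, and hence $\hat d^\pi\le d^\pi$ for every $\pi$.

(b) Every $\pi\in\Pi$ satisfies $\hat d^\pi\le w$, and $\langle d^\pi,f\rangle\le2\langle\hat d^\pi,f\rangle+\epsilon'/8$ for all $f:\mathcal X\to[0,H]$.

(c) If $w(x)>0$ and $V$ takes values in $[0,H]$, then the proxy of Algorithm 2 satisfies
$$\mathrm{Var}_x\big(R+V(s')\big)\le v(x)\le1+4\mathbb V_x(V)+2H^2\eta/w(x).$$

(d) If $c$ is an $\epsilon$-certificate, then $\pi^\star\in\Pi$ and every policy played in the phase has gap at most $4\epsilon$.

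*Proof.* (a) We have $(y(x,s')-\zeta)_+\le\sqrt{u(x,s')}$ and $y(x)+\zeta\ge\sqrt{u(x)}$. If $u(x)=0$, then $\hat P_x=0$. Otherwise the formula in step 4 is at most $P_x(s')$, so the row is not reset.

(b) Call an edge *heavy* if $u(x,s')\ge\eta/S$, and *light* otherwise. A heavy edge has $\sqrt{u(x)}\ge\sqrt{u(x,s')}\ge16H\zeta$. Thus
$$\hat P_x(s')\ge\left(\frac{\sqrt{u(x,s')}-2\zeta}{\sqrt{u(x)}+2\zeta}\right)^2\ge\left(\frac{1-\frac1{8H}}{1+\frac1{8H}}\right)^2P_x(s')\ge\Big(1-\frac1{2H}\Big)P_x(s').\tag{1}$$
Let $\ell(x)$ be the total $P_x$-probability of the light edges. By (a), $w(x)\le u(x)$, so
$$w(x)\ell(x)\le\eta.\tag{2}$$

Fix $\pi\in\Pi$ and $x\in\mathcal X_h$. Switching $\pi$ to zero-cost actions after layer $h$ gives a policy in $\Pi_h$ with the same value of $\hat d(x)$. Hence $\hat d^\pi(x)\le w(x)$.

Let $\underline d^\pi(x)$ be the true probability of reaching $x$ through heavy edges only. By (1) and $(1-\frac1{2H})^H\ge\frac12$, we have $\underline d^\pi\le2\hat d^\pi$. By (2), the probability of ever crossing a light edge is $\sum_x\underline d^\pi(x)\ell(x)\le2D\eta$. Since $f$ sums to at most $H^2$ along a trajectory,
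$$\langle d^\pi,f\rangle\le\langle\underline d^\pi,f\rangle+2DH^2\eta\le2\langle\hat d^\pi,f\rangle+\epsilon'/8.$$

(c) For every $t\in[0,H]$, (1) and (2) give
$$\mathbb V_x(V)\le\sum_{s'}P_x(s')(V(s')-t)^2\le2\sum_{s'}\hat P_x(s')(V(s')-t)^2+H^2\eta/w(x).$$
The first inequality of (c) follows from $\mathrm{Var}_x(R+V(s'))\le\frac12+2\mathbb V_x(V)$. For the second, take $t=P_xV$ and use (a).

(d) By (a), $\langle\hat d^{\pi^\star},c\rangle\le\langle d^\star,c\rangle\le\epsilon$, so $\pi^\star\in\Pi$. Since $\Pi_h\subseteq\Pi$ for all $h$, every policy played lies in $\Pi$. By (b), its true cost is at most $2\epsilon+\epsilon'/8\le3\epsilon$, so its gap is at most $4\epsilon$. $\blacksquare$

## B Analysis of Certify

Throughout this section we condition on an execution of Discover in which $\mathcal E$ holds.

### B.1 Coverage and Concentration

**Lemma 5.** Every $\pi\in\Pi$ satisfies
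$$\sum_{x\in\mathcal W}\frac{\hat d^\pi(x)}{n(x)}\le\frac{4D}n,\qquad\sum_{x\notin\mathcal W}\hat d^\pi(x)\le\frac{10\iota DH^2}n.$$
Moreover, padding occurs with probability at most $De^{-\iota}$.

*Proof.* The set $\{\hat d^\pi:\pi\in\Pi\}$ is the flow polytope of $\hat P$ intersected with a half-space, so it is convex and compact. Its elements vanish where $w=0$. The average of the vectors $\hat d^{\pi_x}$ belongs to it and is positive wherever $w>0$, so $q$ is positive there too. As in Kiefer & Wolfowitz (1960), first-order optimality of $q$ gives
$$\sum_{x:\,w(x)>0}\hat d^\pi(x)/q(x)\le D.$$
Both inequalities follow, because $n(x)\ge nq(x)/4$ on $\mathcal W$ and $q(x)\le10\iota H^2/n$ outside $\mathcal W$.

By Lemma 4(a), the number of visits to $x\in\mathcal W$ is binomial with mean at least $nq(x)\ge2n(x)\ge8\iota$. By Chernoff's bound, it falls below $n(x)$ with probability at most $e^{-\iota}$. $\blacksquare$

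We may generate the $n$ episodes from independent i.i.d. *tapes* of outcomes, one per pair, where the $i$-th visit to a pair reads the $i$-th entry of its tape. The *tape version* of Certify uses the first $n(x)$ entries of each tape, whether or not they were observed. It coincides with Certify unless padding occurs. The rest of this section concerns the tape version.

For $x\in\mathcal W\cap\mathcal X_h$ and $V:\mathcal S_{h+1}\to[0,H-h]$, define the normalized error
$$z(x,V)=\frac1{n(x)\tau(x)}\sum_{i\le n(x)}\big(R_i+V(s_i')-r(x)-P_xV\big),$$
where $\tau(x)$ is computed from $V$.

**Lemma 6.** For fixed $V$, we have $\mathbb E\,z(x,V)=0$ and $\mathbb E\,e^{\pm z(x,V)}\le e^{1/\kappa^2}$.

*Proof.* The normalized summands are independent and centered. Each is at most $H/(\kappa\sqrt{v(x)n(x)})\le1$ in absolute value. By Lemma 4(c), their variances sum to at most $1/\kappa^2$. The claim follows from $e^t\le1+t+t^2$ for $|t|\le1$. $\blacksquare$

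### B.2 Accuracy

**Lemma 7.** Suppose $c$ is an $\epsilon$-certificate. With probability at least $1-8De^{-\iota}$, the output is an $\epsilon'$-certificate in mode Refine, and a policy with gap at most $\epsilon'$ in mode Commit.

*Proof.* The released summary has the same law as one obtained by running the recursion, so it suffices to analyze the recursion.

The restriction of $V$ to $\mathcal S_{h+1}$ is independent of the tapes of layer $h$. Lemma 6 and Markov's inequality therefore give $\mathbb P(|z(x,V)|>\iota)\le2e^{1-\iota}$. Also $\mathbb P(|\xi(x)|>\iota)\le2e^{-\iota}$. Hence, except with probability $8De^{-\iota}$, every $x\in\mathcal W$ satisfies
$$r(x)+P_xV-Y(x)=\tau(x)\big(2\iota-z(x,V)-\xi(x)\big)\in[0,4\iota\tau(x)].$$
We work on this event. Since $r(x)+P_xV\in[0,H-h+1]$, clipping preserves these bounds. In the notation of Lemma 2, we thus have $0\le b\le H$ everywhere and $b\le4\iota\tau$ on $\mathcal W$.

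Let $\hat d=\hat d^{\pi^\star}$, and recall that $\pi^\star\in\Pi$. Lemma 4(a)–(c) and the second point of Lemma 2 give
$$\sum_{x\in\mathcal W}\hat d(x)v(x)\le H+8H(H+B)+2DH^2\eta\le10H(H+B).$$
By the Cauchy–Schwarz inequality and Lemma 5,
$$\sum_{x\in\mathcal W}\hat d(x)\tau(x)\le\kappa\sqrt{40DH(H+B)/n}.$$
Now apply Lemma 4(b) with $f=b$, the second inequality of Lemma 5, and the choice of $n$:
$$B\le8\iota\kappa\sqrt{\frac{40DH(H+B)}n}+\frac{20\iota DH^3}n+\frac{\epsilon'}8\le\frac{\epsilon'}4\sqrt{1+\frac BH}+\frac{\epsilon'}4\le\frac{\epsilon'}2+\frac B4 .$$
The last step uses $\epsilon'\le H$. Thus $B\le\epsilon'$, and $V-Q$ is an $\epsilon'$-certificate by Lemma 2. The policy returned in mode Commit is greedy for $Q$, so it has zero cost and gap at most $\epsilon'$. $\blacksquare$

### B.3 Stability

When all scales are equal, the maximizer in the next lemma follows the exponential mechanism. We need a version that allows unequal scales and also reveals the maximum.

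**Lemma 8.** For $a$ in a finite set, let $Y_a=\theta_a+\tau_a\xi_a$ and $Y'_a=Y_a+\tau_az_a$. Here $\theta_a,z_a\in\mathbb R$ and $\tau_a>0$ are fixed, and the $\xi_a$ are independent standard Gumbel variables. Let $\lambda$ and $\lambda'$ be the laws of the pair (maximizer, maximum) for $Y$ and $Y'$, and let $p_a$ be the probability that $a$ maximizes $Y$. Then
$$\mathrm{KL}(\lambda\,\|\,\lambda')=\sum_ap_a\,(e^{z_a}-1-z_a).$$

*Proof.* Let $\Lambda_a(t)=e^{-(t-\theta_a)/\tau_a}$ and $\Phi=\exp(-\sum_a\Lambda_a)$. Then $\Phi$ is the distribution function of $\max_aY_a$, and $\lambda$ has density $\Lambda_a(t)\Phi(t)/\tau_a$ at $(a,t)$. Passing to $Y'$ multiplies each $\Lambda_a$ by $e^{z_a}$, so
$$\log\frac{d\lambda}{d\lambda'}(a,t)=-z_a+\sum_{a'}(e^{z_{a'}}-1)\Lambda_{a'}(t).$$
The product $\Lambda_a\Phi$ vanishes at $\pm\infty$. Integration by parts gives $\int\Lambda_a\,d\Phi=\int\Lambda_a\Phi/\tau_a\,dt=p_a$. Taking the expectation of the log-ratio under $\lambda$ completes the proof. $\blacksquare$

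**Lemma 9.** In both modes, the release of the tape version is $\alpha$-stable.

*Proof.* Let $\mu$ be the law of the summary given the tapes. Let $\mu^\circ$ be its law when each empirical mean in the recursion is replaced by $r(x)+P_xV$. The quantities $\hat P$, $w$ and $n(x)$ are functions of the earlier releases, so $\mu^\circ$ does not depend on the tapes.

The summaries of the layers after $h$ determine $V$ on $\mathcal S_{h+1}$. Given them, the groups of layer $h$ are independent under both laws. The two laws use the same scales $\tau(x)$, and their locations differ by $\tau(x)z(x,V)$. The chain rule and Lemma 8 give
$$\mathrm{KL}(\mu^\circ\|\mu)=\mathbb E_{V\sim\mu^\circ}\sum_{x\in\mathcal W}p_x(V)\big(e^{z(x,V)}-1-z(x,V)\big),$$
where the weights $p_x(V)$ sum to one within each group.

In this expression neither the law of $V$ nor the weights depend on the tapes. Taking the expectation over the tapes and using Lemma 6,
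$$\mathbb E\,\mathrm{KL}(\mu^\circ\|\mu)\le G\big(e^{1/\kappa^2}-1\big)\le2G/\kappa^2=2\alpha^2.$$
Pinsker's and Jensen's inequalities yield $\mathbb E\,\mathrm{TV}(\mu,\mu^\circ)\le\alpha$. $\blacksquare$

## C Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* The phase lasts $n+Dm$ episodes. We have $m\lesssim\iota S^4A^2H^7/(\alpha^2\epsilon')$, and the resulting bound on $Dm$ absorbs the second term of $n$. This gives the stated length.

The first property follows from Lemmas 3, 4(d), 5 and 7. Their failure probabilities sum to at most $(8DS+9D)e^{-\iota}\le\delta$.

For the second property, note that the policies played and the output are functions of the inputs and the released values. By Lemma 3, the two runs disagree within Discover with probability at most $H\cdot4\alpha/H=4\alpha$. If they agree and $\mathcal E$ holds, then by Lemma 9 their tape versions of Certify disagree with probability at most $4\alpha$. In each run, $\mathcal E$ fails or padding occurs with probability at most $\delta$. A union bound completes the proof. $\blacksquare$

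*Proof of Theorem 2.* We analyze a run in which all phases are completed. Truncating it at $K$ episodes cannot increase the regret or the probability of disagreement.

Since $\bar\epsilon\ge H/\sqrt K$, there are at most $L$ phases. The choice of $\iota$ gives $\delta=\rho/(4LK)$. By Theorem 1, two runs disagree with probability at most $L(8\alpha+2\delta)\le\rho$.

The cost $c_0$ is an $H$-certificate. By induction, the conclusion of the first property of Theorem 1 holds in all phases except with probability $L\delta$. This exceptional event contributes at most $H$ to the expected regret. Outside it, with $U=\iota S^5A^3H^8/\alpha^2$, the regret decomposes as follows.

- Refine phase $j$ contributes $\lesssim\iota^2D^2H^2/(\alpha^2\epsilon_j)+U$.
- The Commit phase contributes $\lesssim\iota^2D^2H^2/(\alpha^2\epsilon_{j^\star})+\sqrt A\,U$, because $NA=D$.
- The remaining episodes contribute at most $K\epsilon_{j^\star}/\sqrt A$.

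Summing the geometric series and using $\min\{H,\bar\epsilon/2\}\le\epsilon_{j^\star}\le\bar\epsilon$, we obtain
$$\mathbb E\,\mathrm{Reg}_K\lesssim\frac{\iota DHA^{-1/4}\sqrt K}{\alpha}+\frac{\iota^2D^2H}{\alpha^2}+(L+\sqrt A)\,U.$$
The theorem follows from $D=SAH$, $1/\alpha=16L/\rho$ and $L\lesssim\iota$. $\blacksquare$

## D Analysis of the Lower Bound

### D.1 The Instances

We embed a contextual bandit by means of a waiting state, as in Domingues et al. (2021). Define
$$H_0=\lfloor H/2\rfloor,\qquad H_1=H-H_0-1\ge H/4,\qquad M=(S-3)H_0\ge SH/12,\qquad A'=A-1\ge A/2.$$

Each layer contains a waiting state, a good state, a bad state and $S-3$ test states. An episode starts in the waiting state. At step $h\le H_0$, whatever the action, the waiting state leads to a uniformly random test state with probability $1/(H_0-h+1)$, and otherwise to the next waiting state. Each episode therefore visits exactly one test state, uniformly distributed among $M$ of them. We call these $M$ states *contexts*.

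In context $i$, action $a\in\{0,\dots,A'\}$ leads to the good state with probability $\frac12+\theta_{i,a}$, and otherwise to the bad state. Both are absorbing. We fix $\theta_{i,0}=0$. The other $MA'$ parameters, indexed by $x=(i,a)$ with $a\ge1$, range over $[-\frac14,\frac14]$. The good state pays reward $1$ in each of the last $H_1$ steps, and all other rewards are zero.

For a sequence of policies $\mathbf p=(\pi_1,\dots,\pi_K)$, let $T_{i,a}(\mathbf p)=\frac1M\sum_k\pi_k(a\mid i)$. Then $\sum_{a=0}^{A'}T_{i,a}=K/M$ and
$$\mathrm{Reg}_K=H_1\sum_{i}\sum_{a=0}^{A'}T_{i,a}(\mathbf p)\Big(\max_{a'}\theta_{i,a'}-\theta_{i,a}\Big).\tag{3}$$

### D.2 Sensitivity of Replicable Learners

The next lemma combines a score computation, of the kind used in fingerprinting lower bounds (see Bun et al., 2023), with a smooth selection of the learner's most likely sequence.

**Lemma 10.** Fix a $\rho$-replicable learner and a threshold $T>0$. There are continuously differentiable functions $F_x$ such that, for every $\theta$,
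$$\big|F_x(\theta)-\mathbb P_\theta(T_x\le T)\big|\le4\rho\quad\text{for all }x,\qquad\sum_x\Big(\frac{\partial F_x}{\partial\theta_x}(\theta)\Big)^2\le784\rho^2T.$$

*Proof.* Fix the seed $\omega$. There are finitely many sequences of trajectories, and hence finitely many possible sequences $\mathbf p$. Let $\lambda_\theta(\mathbf p)$ be the probability of $\mathbf p$ given $\omega$, and let $\lambda^{\max}_\theta=\max_{\mathbf p}\lambda_\theta(\mathbf p)$. Replicability gives
$$\mathbb E_\omega\big[1-\lambda_\theta^{\max}\big]\le\mathbb E_\omega\Big[1-\sum_{\mathbf p}\lambda_\theta(\mathbf p)^2\Big]\le\rho.\tag{4}$$

**Derivative for one sequence.** Let $\mathbb Q_\theta^{\mathbf p}$ be the law of $K$ independent trajectories generated by the fixed policies $\pi_1,\dots,\pi_K$. Let $E_{\mathbf p}$ be the set of trajectory sequences on which the learner with seed $\omega$ chooses $\mathbf p$. This set does not depend on $\theta$, and $\lambda_\theta(\mathbf p)=\mathbb Q_\theta^{\mathbf p}(E_{\mathbf p})$ is a polynomial in $\theta$.

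Under $\mathbb Q^{\mathbf p}_\theta$, the derivative of the log-likelihood in a direction $e$ has mean zero and variance
$$\sum_x\frac{e_x^2\,T_x(\mathbf p)}{1/4-\theta_x^2}\le\frac{16}3\sum_xe_x^2\,T_x(\mathbf p).$$
The directional derivative of $\lambda_\theta(\mathbf p)$ is the covariance of this variable with the indicator of $E_{\mathbf p}$. An indicator has variance at most $1/4$, so
$$\big|\langle e,\nabla\lambda_\theta(\mathbf p)\rangle\big|\le\frac2{\sqrt3}\Big(\sum_xe_x^2\,T_x(\mathbf p)\Big)^{1/2}.\tag{5}$$

**Definition of $F_x$.** Choose a continuously differentiable function $\psi$ with $\psi=0$ on $[0,\frac12]$, $\psi=1$ on $[\frac34,1]$ and $0\le\psi'\le6$. Let $Z_x(\mathbf p)=\mathbb 1\{T_x(\mathbf p)\le T\}$ and
$$F_x(\theta)=\mathbb E_\omega\sum_{\mathbf p}\psi\big(\lambda_\theta(\mathbf p)\big)Z_x(\mathbf p).$$

Compare the inner sum with $\sum_{\mathbf p}\lambda_\theta(\mathbf p)Z_x(\mathbf p)$. Both lie in $[0,1]$. If $\lambda^{\max}_\theta\ge\frac34$, they differ by at most $1-\lambda_\theta^{\max}$. Otherwise they differ by at most $1\le4(1-\lambda^{\max}_\theta)$. The first claim follows from (4).

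**Derivative of $F_x$.** For each $\omega$ and $\theta$, at most one $\mathbf p$ has $\psi'(\lambda_\theta(\mathbf p))\ne0$. By (5), the gradient of the inner sum is thus bounded uniformly in $\omega$. So $F_x$ is continuously differentiable, and we may differentiate under the expectation. For a unit vector $e$,
$$\sum_xe_x\frac{\partial F_x}{\partial\theta_x}=\mathbb E_\omega\sum_{\mathbf p}\psi'\big(\lambda_\theta(\mathbf p)\big)\,\big\langle(e_xZ_x(\mathbf p))_x,\nabla\lambda_\theta(\mathbf p)\big\rangle.$$
Since $Z_xT_x\le T$, (5) bounds each inner product by $2\sqrt{T/3}$. The sum vanishes unless $\lambda^{\max}_\theta<\frac34$, which by (4) has probability at most $4\rho$. The right-hand side is therefore at most $4\rho\cdot6\cdot2\sqrt{T/3}\le28\rho\sqrt T$. Maximizing over $e$ proves the second claim. $\blacksquare$

### D.3 Proof of Theorem 3

Set
$$T=\frac K{4MA'^{3/2}},\qquad\Delta=\frac{\sqrt{M/T}}{400\rho}=\frac{MA'^{3/4}}{200\rho\sqrt K},\qquad g=\sqrt{A'}\,\Delta.$$
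The assumption on $K$ ensures that $\Delta\le g\le\frac14$. Draw the parameters $\theta_x$ independently. Each is uniform on $(0,\Delta]$ with probability $\frac1{8A'}$, and uniform on $[-g,0]$ otherwise. Their common density $\nu$ satisfies
$$\int_{-g}^\Delta\frac{dt}{\nu(t)}\le\frac87g^2+8A'\Delta^2\le10A'\Delta^2.$$

For $t\in[-g,\Delta]$, define
$$f(t)=\frac1{MA'}\sum_x\mathbb E\big[F_x(\theta)\mid\theta_x=t\big],\qquad\phi(t)=\frac1{MA'}\sum_x\mathbb P\big(T_x\le T\mid\theta_x=t\big).$$
By independence, $f'(t)$ is the average over $x$ of $\mathbb E[\partial F_x/\partial\theta_x\mid\theta_x=t]$. Jensen's inequality and Lemma 10 give $\int f'^2\nu\le784\rho^2T/(MA')$. By the Cauchy–Schwarz inequality,
$$\Big(\int_{-g}^\Delta|f'|\Big)^2\le\frac{7840\rho^2T\Delta^2}M=\frac{7840}{400^2}<\frac1{16}.$$
Moreover $|f-\phi|\le4\rho\le\frac18$. Any two values of $\phi$ therefore differ by at most $\frac12$, so one of the following cases holds.

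**Case 1: $\phi\ge\frac14$ everywhere.** Call $x=(i,a)$ *missed* if $\theta_x\ge\Delta/2$, no other action of context $i$ has a positive parameter, and $T_x\le T$.

The first condition has probability $\frac1{16A'}$. Given $\theta_x$, the second fails with probability at most $\frac18$. The expected number of missed pairs is thus at least
$$MA'\cdot\frac1{16A'}\cdot\Big(\frac14-\frac18\Big)=\frac M{128}.$$
Each context has at most one missed pair. If it has one, its other actions have total weight at least $K/M-T\ge K/(2M)$, and each is worse than the best action by at least $\Delta/2$. By (3), $\mathbb E\,\mathrm{Reg}_K\ge H_1\Delta K/512$.

**Case 2: $\phi\le\frac34$ everywhere.** Since $\mathbb P(\theta_x\le-g/2)\ge\frac7{16}$, the expected number of pairs with $\theta_x\le-g/2$ and $T_x>T$ is at least $\frac7{64}MA'$. Each such pair is worse than action $0$ by at least $g/2$. By (3),
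$$\mathbb E\,\mathrm{Reg}_K\ge\frac7{128}H_1MA'Tg=\frac7{512}H_1\Delta K.$$

In both cases the expectation includes the draw of $\theta$. Some fixed $\theta$ therefore has expected regret at least
$$\frac{H_1\Delta K}{512}=\frac{H_1MA'^{3/4}\sqrt K}{102400\,\rho}\ge10^{-7}\,\frac{H^2SA^{3/4}\sqrt K}\rho.\qquad\blacksquare$$
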